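# Lower and upper bounds for complete global optimization in lexicographic hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improvement function method of Schwarze, Stein, Kirst and Rodestock encloses all global minimal points of a nonconvex problem under a regularity condition. One of its motivations is lexicographic optimization, where the solution set of one problem is the feasible set of the next. We study how many function evaluations such a chain requires if no regularity is assumed and each stage may concede at most $\varepsilon$ against its exact optimal value.

For a fixed number $k$ of Lipschitz objectives in a fixed dimension $n\ge2$, the worst-case answer is $\Theta(\varepsilon^{-n-(n-1)\min\{k-1,n\}})$. The exponent thus rises from $n$ to $n^2$ and then stays there. For $k>n$ objectives with $p$ bounded derivatives it lies between $n^2/(4p)$ and $n^2/p$, and it equals $\lfloor (n+1)^2/4\rfloor/p$ if $p\ge n$. The lower bounds hold for randomized methods that return one point. The upper bounds come from a deterministic method that also returns an enclosure.

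**Key words:** Complete global optimization; lexicographic optimization; evaluation complexity; spatial branch-and-bound; improvement function.

## 1 Introduction

Let $X=[0,1]^n$, and let $F=(f_1,\dots,f_k):X\to\mathbb R^k$ list continuous objectives by decreasing priority. For thresholds $t\in\mathbb R^k$ we study the chain of problems

$$P_j(t):\qquad \min_x f_j(x)\quad\text{s.t.}\quad f_i(x)\le t_i,\ i<j,\quad x\in X,$$

with optimal values $v_j(t)$, $j=1,\dots,k$. The classical hierarchical method [14] solves them in turn and places each $t_j$ slightly above $v_j(t)$.

Lexicographic problems are among the applications that motivate the branch-and-bound method ICGO of Schwarze, Stein, Kirst and Rodestock [12]. ICGO encloses all global minimal points of

$$P:\qquad \min_x f(x)\quad\text{s.t.}\quad\omega(x)\le0,\quad x\in X.$$

Let $v$ be the optimal value of $P$, and let $v_<$ be the infimum of $f$ over the strictly feasible points. With its inner tolerances set to zero, ICGO terminates if $v_<$ is finite and the optimality tolerance $\varepsilon_{\max}$ exceeds $\sigma=v_<-v$ [12, Th. 4.1]. No bound on its effort is given.

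We ask how far this guarantee can be extended. Our answer has three parts.

- The condition on $\sigma$ can be enforced at all stages simultaneously, for all Lipschitz data, if the method may choose the thresholds within a tolerance $\varepsilon$.
- For Lipschitz data and $n\ge2$, the optimal order of evaluations is then $\varepsilon^{-(2n-1)}$ for $P$ itself, and $\varepsilon^{-n^2}$ for chains of more than $n$ objectives.
- Exact bounds for the individual functions do not give ICGO an exponent linear in $n$. It may need order $\varepsilon^{-n(n-1)/2}$ iterations on a linear last stage, however the thresholds are chosen within the tolerance.

For one objective with $p$ bounded derivatives, the optimal order $\varepsilon^{-n/p}$ is classical [10]. Instance-dependent refinements for Lipschitz functions are given in [2, 18]. With nonconvex constraints, almost feasible points may have arbitrarily misleading objective values [8]. For this reason we measure every stage against its exact optimal value, as [12] does. In [7] the right-hand side is perturbed to obtain termination under a regularity assumption.

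Our solution concept is the fixed-priority version of the approximate leximin optimality from [5, 4]. The algorithm in [4] assumes an approximate solver for the individual stages, and [1] investigates the stability of such iterations. Work on lexicographic Lipschitz bandits [16] assumes bounded trade-offs between the objectives. Without such an assumption, one may minimize a sum with geometrically decreasing weights (cf. [13]) to an accuracy of order $\varepsilon^k$, which costs $O(\varepsilon^{-kn/p})$ evaluations. We know of no earlier determination of the exponent for $k\ge2$.

Several of our tools are classical. We use grids in the image space [11], shifts of grids [6], Whitney's functions with many critical values [15], and the counting arguments of Vitushkin and Yomdin [17].

Section 2 states the main results. Section 3 proves the lower bounds and Section 4 the upper bound, with two geometric lemmata deferred to Appendix A. Section 5 treats ICGO with exact bounds, and Section 6 describes what remains open.

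## 2 The problem and its complexity

Inequalities between vectors are meant componentwise, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ depend only on $n$, $k$ and the smoothness order $p$, and may change from line to line. The tolerance $\varepsilon>0$ is sufficiently small in terms of $n,k,p$.

### 2.1 Admissible thresholds

Put $S(t)=\{x\in X\mid F(x)\le t\}$.

**Definition 2.1.** *A vector $t$ is* admissible *if $v_j(t)\le t_j\le v_j(t)+\varepsilon$ for all $j$. A point is* $\varepsilon$-lexicographic *if it lies in $S(t)$ for some admissible $t$.*

**Lemma 2.2.** *A point $s\in X$ is $\varepsilon$-lexicographic if and only if there are no $x\in X$ and $j$ with*

$$f_i(x)\le f_i(s)\ \text{ for } i<j,\qquad f_j(x)<f_j(s)-\varepsilon.\tag{1}$$

*Proof.* If $s\in S(t)$ and (1) holds, then $x$ is feasible for $P_j(t)$ and $v_j(t)<t_j-\varepsilon$, so $t$ is not admissible. If (1) never holds, then $t=F(s)$ is admissible. □

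### 2.2 The main results

For an integer $p\ge1$, let $\mathcal F_p$ consist of the functions on $X$ whose derivatives of order $p-1$ are Lipschitz continuous and whose partial derivatives of orders $1,\dots,p$ are bounded by one in modulus, almost everywhere. A method knows that $F\in\mathcal F_p^k$ and evaluates $F$ at adaptively chosen points. Only evaluations are counted. We define

$$D=\min\{k-1,n\},\qquad e_d=\max\Big\{\frac{(d+1)(n-d)}p,\ \frac{(d+1)n}p-d\Big\},\qquad e=\max_{d=0,\dots,D}e_d .$$

**Theorem 2.3.** *Suppose a randomized method returns an $\varepsilon$-lexicographic point with probability at least $1/2$ for every $F\in\mathcal F_p^k$. Suppose it uses at most $N$ evaluations, where the returned point counts as evaluated. Then the following hold for $d=0,\dots,D$.*

*a) $N\ge c\,\varepsilon^{-(d+1)(n-d)/p}$.*

*b) If $p(d-1)<n$, then $N\ge c\,\varepsilon^{-e_d}/\log^C(1/\varepsilon)$. For $p=1$ the logarithm can be omitted.*

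*This remains true if each evaluation also returns all existing derivatives.*

**Theorem 2.4.** *There is a deterministic method which, for every $F\in\mathcal F_p^k$, returns an admissible $t$, a point $s$ with $f_j(s)<t_j$ for all $j$, and a list $\mathcal O$ of boxes with*

$$S(t)\subseteq\bigcup_{X'\in\mathcal O}X'\subseteq S(t+\varepsilon\mathbf 1).\tag{2}$$

*Every stage $P_j(t)$, $j\ge2$, satisfies $\sigma<\varepsilon$. The method uses at most $C\varepsilon^{-e}\log^C(1/\varepsilon)$ evaluations. The logarithm can be omitted if $e_d<e_D$ for all $d<D$.*

**Corollary 2.5.** *For both of these tasks the optimal worst-case number of evaluations is*

*a) $\Theta(\varepsilon^{-n-(n-1)D})$ if $p=1$ and $n\ge2$;*

*b) of order $\varepsilon^{-e}$, up to logarithmic factors, if $p(D-1)<n$ or $p\ge\min\{k,n\}$, and in particular whenever $k\le3$;*

*c) between the orders $\varepsilon^{-\lfloor(n+1)^2/4\rfloor/p}$ and $\varepsilon^{-n^2/p}$, up to logarithmic factors, if $k>n$. For $p\ge n$ the first exponent is exact.*

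*Proof.* For $p=1$ we have $e_d=n+(n-1)d$ and $p(D-1)<n$, which gives a). If $p(D-1)<n$, Theorem 2.3 b) applies to all $d\le D$. If $p\ge k$, the first term of $e_d$ is at least the second for all $d\le D$. If $p\ge n$, the second term is at most $e_0=n/p$. In these two cases Theorem 2.3 a) suffices, so b) holds. For c), the first term has the maximum $\lfloor(n+1)^2/4\rfloor/p\le n^2/p$ over $d=0,\dots,n$. The second is affine in $d$, with end values $n/p$ and $n(n+1-p)/p$. □

## 3 Lower bounds

The idea is to let $f_2,\dots,f_{d+1}$ act as the digits of a number, written to a base of order $1/\varepsilon$, which $f_1$ seeks to maximize. A dent of depth about $\varepsilon^{d+1}$ in $f_1$ then pays for an improvement of the last digit. We hide one dent for every setting of the digits.

### 3.1 Staircase functions

To obtain many hiding places, we want the digits to be constant on large sets. The following is a finite version of Whitney's construction [15].

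**Lemma 3.1.** *For an integer $L\ge1$ let $\Delta=2^{-pL}$ and $V=\{0,\Delta,\dots,1-\Delta\}$. There are smooth functions $\zeta\le\chi$ on $[0,1]^p$ with the following properties.*

*a) Every interval $[\zeta(z),\chi(z)]$ meets $V$.*

*b) For each $y\in V$ we have $\zeta=\chi=y$ on a cube of side at least $2^{-L}/6$.*

*c) Their partial derivatives of orders $1,\dots,p$ are bounded by $1/\kappa$, where $\kappa=cL^{-p}\le1$ for $p\ge2$ and $\kappa=c\le1$ for $p=1$.*

*Proof.* Starting from $[0,1]$, remove $L$ times from each remaining interval its open middle part of relative length $1/(L+1)$. The final intervals have length at least $2^{-L}/3$, and the gaps from step $i$ have length at least $2^{-i}/(3L)$.

On the final interval with binary address $(b_1,\dots,b_L)$ put $\phi=\sum_ib_i2^{-pi}$. Bridge each gap by a rescaled copy of a fixed smooth monotone step. The jump across a gap from step $i$ is at most $2^{-pi}$, so the derivatives of $\phi$ up to order $p$ are bounded by $CL^p$.

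The function $\chi(z)=\sum_{l=1}^p2^{l-1}\phi(z_l)$ has values in $[0,1-\Delta]$. By expansion to the base $2^p$, it takes each value of $V$ on exactly one product of final intervals. Choose a smooth $\pi$ with values in $[0,1]$ that equals one outside these cubes and zero on the concentric cubes of half the side. Its derivatives up to order $p$ can be bounded by $C/\Delta$. Put $\zeta=\chi-\Delta\pi$. On the product cubes $\chi\in V$, and elsewhere $\chi-\zeta=\Delta$. This proves a) and b), and c) for $p\ge2$.

For $p=1$ take instead the middle halves of $[y,y+\Delta]$, $y\in V$, as final intervals, with $\phi=y$ there and $\phi$ extended constantly to the ends of $[0,1]$. All first derivatives are then bounded by $C$. □

### 3.2 The hard instances

We use two settings. Each specifies numbers $\kappa,\Delta$ with $\kappa\Delta\ge\varepsilon$, functions $\zeta_i\le\chi_i$ for $i=1,\dots,d$, and a set $Y\subseteq[0,1]^d$. In both we put

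$$\eta=16\Delta\le\tfrac14,\qquad\rho=\kappa\eta^{d+1}.$$

We divide $X$ into grid cubes of side $h$, where $C_1\rho\le h^p\le2^pC_1\rho$ for a large constant $C_1$. Each setting also specifies disjoint families of at least $M$ grid cubes.

**Setting A.** Let $\kappa=1$, $\Delta=\varepsilon$, $\zeta_i=\chi_i=x_i$ and $Y=[0,1]^d$. A family consists of all grid cubes with the same projection to the first $d$ coordinates. Thus

$$M=h^{-(n-d)}\ge c\,\varepsilon^{-(d+1)(n-d)/p}.\tag{3}$$

**Setting B** (for $p\le d$ and $p(d-1)<n$). In Lemma 3.1 take the largest $L$ with $\kappa\Delta\ge\varepsilon$. Then $\varepsilon\le\Delta\le C\varepsilon\log^p(1/\varepsilon)$, and $\Delta\le C\varepsilon$ if $p=1$. For $i<d$ let $\zeta_i,\chi_i$ be the staircase functions of the $i$th block of $p$ variables. Let $\zeta_d=\chi_d=x_n$ and $Y=V^{d-1}\times[0,1]$.

Form a box from one cube of Lemma 3.1 b) in each block, an interval $[y,y+\Delta]$ with $y\in V$ for $x_n$, and $[0,1]$ for each unused variable. A family consists of the grid cubes inside such a box. The box has volume at least $c\Delta^d$ and sides at least $\Delta/6$, whereas $h\le C\Delta^{1+1/p}$. Hence we may take

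$$M\ge c\,\Delta^dh^{-n}\ge c\,\varepsilon^d\Delta^{-(d+1)n/p}.\tag{4}$$

Both settings have the following properties.

- **(H1)** For each $s\in X$ there is $y\in Y$ with $\zeta_i(s)\le y_i\le\chi_i(s)$ for all $i$.
- **(H2)** For each $y\in Y$ there is a family each of whose cubes contains a point $x$ with $\zeta_i(x)=\chi_i(x)$ for all $i$, where this value equals $y_i$ for $i<d$ and is within $\Delta$ of $y_d$ for $i=d$.

Mark one cube in each family, uniformly at random. For a grid cube $Q$, let $\varphi_Q\ge0$ be a rescaled copy of a fixed smooth function that equals one on $Q$ and vanishes outside the concentric closed cube $2Q$. Put

$$g=\rho\sum_{Q\text{ marked}}\varphi_Q,\qquad f_1=-\kappa\sum_{i=1}^d\eta^i\zeta_i-g,\qquad f_{i+1}=\kappa\chi_i\quad(1\le i\le d),$$

and let all further objectives vanish. A point lies in at most $3^n$ cubes $2Q$, so $2g\in\mathcal F_p$ for large $C_1$. Since $\sum_i\eta^i\le1/3$, we obtain $F\in\mathcal F_p^k$.

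**Lemma 3.2.** *Every $\varepsilon$-lexicographic point $s$ satisfies $g(s)>0$.*

*Proof.* Let $g(s)=0$ and choose $y$ by (H1). Let $j$ be the largest index with $y_j\ge1/2$, or $j=0$ if there is none. Obtain $y'\in Y$ from $y$ by setting $y'_j=y_j-3\Delta$ if $j\ge1$, and $y'_{j+1}=1-\Delta$ if $j<d$. Applying (H2) to $y'$ gives a point $x$ in a marked cube, and

$$\frac{f_1(s)-f_1(x)}\kappa\ \ge\ \sum_{i=1}^d\eta^i(y_i'-y_i)-\Delta\eta^d+\eta^{d+1}\ =\ \sum_{i=1}^d\eta^i(y_i'-y_i)+15\Delta\eta^d.$$

The only negative term on the right is $-3\Delta\eta^j$, and it is absent for $j=0$. Some positive term is at least $4\Delta\eta^j$. For $j=d$ this is the last term, and for $j<d$ it is $\eta^{j+1}(y'_{j+1}-y_{j+1})\ge\eta^{j+1}/4$.

For $j=0$ it follows that $f_1(x)\le f_1(s)-4\varepsilon$. For $j\ge1$ it follows that $f_1(x)\le f_1(s)$. In that case we also have $f_{i+1}(x)=\kappa y_i\le f_{i+1}(s)$ for $1\le i<j$, and

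$$f_{j+1}(x)\le\kappa(y_j-2\Delta)\le f_{j+1}(s)-2\varepsilon.$$

In both cases Lemma 2.2 shows that $s$ is not $\varepsilon$-lexicographic. □

*Proof of Theorem 2.3.* By averaging, we may fix the random choices of the method so that it succeeds with probability at least $1/2$ over the marks. Run it on the instance with $g$ replaced by zero. With probability at least $1-3^nN/M$, none of the evaluated points lies in $2Q$ for a marked $Q$. In that event $g$ vanishes near all these points, so the run on $F$ is the same, and it fails by Lemma 3.2. Hence $N\ge M/(2\cdot3^n)$.

Now (3) gives a). For $p\ge d+1$, assertion b) is contained in a). For $p\le d$ we have $e_d=(d+1)n/p-d$, and b) follows from (4). □

The case of two objectives gives the price of removing the regularity condition from $P$.

**Corollary 3.3.** *Let $n\ge2$, and consider feasible problems $P$ with $f,\omega\in\mathcal F_1$. Finding some $\beta\in[0,\varepsilon]$, together with an $\varepsilon$-minimal point of $f$ on $\{x\in X\mid\omega(x)\le\beta\}$, takes $\Theta(\varepsilon^{-(2n-1)})$ evaluations in the worst case.*

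*Proof.* For the upper bound apply Theorem 2.4 to $F=(\max\{\omega,0\},f)$ and put $\beta=t_1$. For the lower bound use Setting B with $p=d=1$, $f=f_2$ and $\omega=f_1+\kappa\eta=\kappa\eta(1-x_n)-g$. This problem is feasible. If $g(s)=0$ and $\omega(s)\le\varepsilon$, then $s_n\ge15/16$. The proof of Lemma 3.2, with $j=1$, yields $x$ with $\omega(x)\le\omega(s)$ and $f(x)<f(s)-\varepsilon$. The probabilistic argument is unchanged. □

## 4 A bisection method for the thresholds

We round $F$ to a shifted grid and search for a shift near which the lexicographically smallest rounded value is constant. Unlike a stagewise method, this search settles all thresholds together.

### 4.1 Labels

Let $\prec$ be the lexicographic order on $\mathbb Z^k$. For $\theta\in[0,\varepsilon]$ define the labels

$$\lambda(x,\theta)=\big\lceil(F(x)-\theta\mathbf 1)/\varepsilon\big\rceil,\qquad\lambda^*(\theta)=\operatorname*{lexmin}_{x\in X}\lambda(x,\theta).$$

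Both are nonincreasing in $\theta$.

**Lemma 4.1.** *Let $\theta'<\theta$ and $\lambda(s,\theta')=\lambda^*(\theta)=u$. Then $t=\varepsilon u+\theta\mathbf 1$ satisfies*

$$v_j(t)\le f_j(s)<t_j<v_j(t)+\varepsilon\quad\text{for all }j.$$

*In particular, $t$ is admissible, and $\sigma<\varepsilon$ holds at every stage $j\ge2$.*

*Proof.* Since $F(s)\le\varepsilon u+\theta'\mathbf 1$, we have $f_j(s)<t_j$ for all $j$, and $s$ is strictly feasible at every stage. A feasible point $x$ of $P_j(t)$ with $f_j(x)\le t_j-\varepsilon$ would satisfy $\lambda(x,\theta)\prec u$, which is impossible. □

### 4.2 Candidates and weights

On a cube $Q\subseteq X$ of side $h$, tensor product interpolation at $p^n$ points gives a polynomial map $G_Q$ with $\|F-G_Q\|_\infty\le C_0h^p$. Indeed, interpolation is bounded and reproduces the Taylor polynomial of degree $p-1$. Let $h(\rho)$ be the largest power of $1/2$ with $C_0h(\rho)^p\le\rho$.

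The closed dyadic cubes of side $r=h(\varepsilon)$ are called *cells*. The method first computes $G_R$ for all cells $R$, using $C\varepsilon^{-n/p}$ evaluations. For a dyadic cube $Q$ inside a cell $R$ and $u\in\mathbb Z^j$, $0\le j\le k$, put

$$Z(Q,u)=\{x\in Q\mid |G_{R,i}(x)-\varepsilon u_i|\le2\varepsilon,\ i=1,\dots,j\}.$$

We say that $Q$ *carries* $u$ if this set is nonempty. For all $x\in Q$ and $\theta\in[0,\varepsilon]$, the cube $Q$ carries $\lambda(x,\theta)$.

Let $\hat v=\min_R\min_{x\in R}G_{R,1}(x)$. The set $\mathcal C$ of *candidates* consists of all $u\in\mathbb Z^k$ that are carried by a cell and satisfy $\varepsilon u_1\le\hat v+2\varepsilon$. It contains every $\lambda^*(\theta)$. The entry $u_1$ takes at most five values, and each other entry at most $C/\varepsilon$ values. Moreover, $\varepsilon u$ is within $3\varepsilon$ of $F(X)$, which is covered by $C\varepsilon^{-n}$ balls of radius $\varepsilon$. Therefore

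$$|\mathcal C|\le C\varepsilon^{-D}.\tag{5}$$

This is why the exponent stops growing at $k=n+1$.

Let $e(w)$ be the piecewise affine function on $[0,n]$ that interpolates $e_0,\dots,e_n$ at the integers. Put $K=\lfloor D\log_2(1/\varepsilon)\rfloor$ and $w_q=q/\log_2(1/\varepsilon)$. For $J\subseteq\mathcal C$, let $N_q(J)$ be the number of dyadic cubes of side $h(\varepsilon2^{-q})$ that carry an element of $J$.

**Lemma 4.2.** *There is a constant $C_2$ with the following property. For $q=0,\dots,K$ one can determine, without further evaluations, a set $T_q\subseteq\mathcal C$ with $|T_q|<2^q$ such that every set $J$ of $\prec$-consecutive candidates that avoids $T_q$ satisfies $N_q(J)\le C_2\varepsilon^{-e(w_q)}$.*

*Proof.* Scan $\mathcal C$ in increasing order and collect its elements in blocks. Close a block as soon as its value of $N_q$ exceeds the asserted bound. Let $T_q$ consist of the last elements of the closed blocks. Only the bound on $|T_q|$ needs proof.

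Assume that at least $W=2^q$ blocks are closed, and let $T$ consist of the last elements of the first $W$ blocks. Let $U_j$ be the set of prefixes of length $j$ of elements of $T$. For a dyadic cube $Q$ of side $h(\varepsilon/W)$, let $I(Q)$ count the elements of $U_0\cup\dots\cup U_k$ carried by $Q$. We claim that $Q$ carries elements of at most $CI(Q)$ of the $W$ blocks.

The block of $a$ is determined by its *rank*, the number of elements of $T$ below $a$. Carried elements of $T$ contribute at most $I(Q)$ ranks. For a carried $a\notin T$, let $u$ be its longest prefix that lies in some $U_j$. Then $j<k$, and $Q$ carries $u$. The rank of $a$ depends only on $u$ and on how many elements of $A_u=\{i\mid(u,i)\in U_{j+1}\}$ lie below $a_{j+1}$.

The set $Z(Q,u)$ has at most $C$ connected components (see Appendix A). On each of them the values of $G_{R,j+1}$ form an interval, so the integers $i$ for which the component meets $Z(Q,(u,i))$ are consecutive. Hence $u$ accounts for at most

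$$C\big(1+|\{i\in A_u\mid Q\text{ carries }(u,i)\}|\big)$$

ranks. Summing over the carried prefixes $u$ proves the claim.

Lemma A.2, applied to each $U_j$, now gives

$$WC_2\varepsilon^{-e(w_q)}<C\sum_QI(Q)\le CW\varepsilon^{-e(w_q)},$$

with $C$ independent of $C_2$. For large $C_2$ this is a contradiction. □

We give every candidate the weight $1/(4|\mathcal C|)$, and add $2^{-q}(K-q+2)^{-2}$ for each $T_q$ containing it. The total weight is at most $\frac14+\sum_{l\ge2}l^{-2}<1$. Let $H$ be the least integer with $H\ge K+2$ and $2^H\ge4|\mathcal C|$. By (5), $H\le K+C$.

### 4.3 The algorithm

We write $J(a,b)=\{u\in\mathcal C\mid a\prec u\prec b\}$ and allow the formal ends $\pm\infty$.

**Algorithm 1: Threshold bisection**

**Input:** Evaluations of $F$; tolerance $\varepsilon$.
**Output:** Thresholds $t$ and a point.

1. Compute the candidates and their weights. Set $[\alpha,\beta]=[0,\varepsilon]$, $a=-\infty$, $b=+\infty$ and $s=\text{null}$.
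2. For $i=0,\dots,H-1$:
   - Put $m=(\alpha+\beta)/2$ and $\rho=(\beta-\alpha)/(6(H-i+1)^2)$.
   - Compute $G_Q$ for all dyadic cubes $Q$ of side $h(\rho)$ that carry an element of $J(a,b)$.
   - Let $u^\pm$ be the lexicographic minimum of $b$ and all $\lceil(G_Q(x)-(m\pm2\rho)\mathbf 1)/\varepsilon\rceil$ with $x$ in such a cube $Q$. Let $s^\pm$ be a point attaining it, with $s^\pm=s$ if $u^\pm=b$.
   - If $u^+=u^-$, return $t=\varepsilon u^-+m\mathbf 1$ and $s^-$.
   - If $J(u^+,b)$ weighs no more than $J(a,u^+)$, set $a=u^+$ and $\beta=m-3\rho$. Otherwise set $b=u^+$, $\alpha=m+3\rho$ and $s=s^+$.
3. Return $t=\varepsilon b+\frac12(\alpha+\beta)\mathbf 1$ and $s$.

### 4.4 Proof of Theorem 2.4

*Part 1: Correctness.* We show that the loop preserves the conditions

$$a\prec\lambda^*(\beta),\qquad\lambda(s,\alpha)\preceq b\ \text{ if }b\ne+\infty.\tag{6}$$

They imply $a\prec\lambda^*(\theta)\preceq b$ on $[\alpha,\beta]$. Thus $\lambda^*(\theta)$ either equals $b$ or lies in $J(a,b)$, and in the latter case it is attained in one of the examined cubes. Since $\|F-G_Q\|_\infty\le\rho$ and $m\pm3\rho\in[\alpha,\beta]$, we obtain

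$$\lambda(s^+,m+3\rho)\preceq u^+\preceq\lambda^*(m+\rho)\preceq\lambda^*(m)\preceq\lambda(s^-,m-\rho)\preceq u^-\preceq\lambda^*(m-3\rho).$$

If $u^+=u^-$, Lemma 4.1 applies to $s^-$ with $\theta'=m-\rho$ and $\theta=m$. Otherwise $u^+\prec u^-$, and the displayed chain shows that either update preserves (6).

As $a\prec u^+\preceq b$, each update at least halves the weight of $J(a,b)$. This weight is therefore below $2^{-i}$ at the start of iteration $i$, and $J(a,b)$ is empty after $H$ iterations. Then $\lambda^*=b=\lambda(s,\alpha)$ on $[\alpha,\beta]$. Part 2 shows that $\alpha<\beta$, so Lemma 4.1 applies again.

*Part 2: The number of evaluations.* Put $l=H-i\ge1$. Iteration $i$ multiplies $\beta-\alpha$ by $\frac12(1-(l+1)^{-2})$, and $\prod_{l\ge1}(1-(l+1)^{-2})=\frac12$. At its start we therefore have $\varepsilon2^{-i-1}\le\beta-\alpha\le\varepsilon2^{-i}$.

Let $z$ be the least integer with $z\ge H-K$ and $2^z\ge(l+z)^2$. Then $2^z\le Cl^2$. Put $q=\max\{i-z,0\}\le K$. If $q>0$, then $K-q+2\le l+z$, so every element of $T_q$ weighs at least $2^{z-i}(l+z)^{-2}\ge2^{-i}$. If $q=0$, then $T_q$ is empty. In both cases $J(a,b)$ avoids $T_q$. Furthermore,

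$$c\,l^{-4}\varepsilon2^{-q}\le\rho\le\varepsilon2^{-q}.$$

Every examined cube lies in a cube counted by $N_q(J(a,b))$. By Lemma 4.2, the iteration uses at most

$$C\,l^{4n/p}\varepsilon^{-e(w_q)}\tag{7}$$

evaluations. Since $w_q\le D$ and $H\le C\log(1/\varepsilon)$, summation gives the general bound.

If $e_d<e_D$ for all $d<D$, then $e(w)\le e-c(D-w)$ on $[0,D]$. Because $K-q\ge l-C$, the term (7) is at most $Cl^{4n/p}2^{-cl}\varepsilon^{-e}$. These terms sum to at most $C\varepsilon^{-e}$.

*Part 3: The enclosure.* Interpolate $F$ on all dyadic cubes of side $h(\varepsilon/3)$, using $C\varepsilon^{-e_0}$ evaluations. Divide these cubes into boxes of side at most $\varepsilon/(3n)$. On each box, $F$ differs by at most $\varepsilon/2$ from the value of the interpolant at the midpoint. Let $\mathcal O$ contain the boxes for which this value is at most $t+\frac\varepsilon2\mathbf 1$. Then (2) holds. □

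## 5 ICGO with exact bounds

Bounds from interval arithmetic use more information than point evaluations, so Theorem 2.3 does not cover them. The following example shows that ICGO still incurs a quadratic exponent when each function is bounded separately, even if these bounds are exact.

Let $n\ge2$, $k=n+1$, $\eta=4\varepsilon\le1/(4n)$ and $g(x)=x_n-\frac1{2n}\sum_{i<n}x_i$. Define

$$f_1=\max\{g,0\},\qquad f_2=-g-\sum_{i<n}\eta^ix_i,\qquad f_{i+2}=x_i\quad(1\le i<n).$$

An admissible $t$ has $t_1\in[0,\varepsilon]$. The last stage is therefore the linear program with objective $f=x_{n-1}$ and

$$\omega=\max\{g-t_1,\ f_2-t_2,\dots,f_n-t_n\}.$$

**Theorem 5.1.** *Let $t$ be any admissible vector. Run ICGO [12, Alg. 1] on this program with $\varepsilon_{\max}\le\varepsilon$ and valid bounding procedures, where the lower bound for $\omega$ is the maximum of lower bounds for its $n$ components. Then termination requires at least $c\,\varepsilon^{-n(n-1)/2}$ iterations.*

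*Proof.* Let $s$ be a minimal point, so that $s\in S(t)$. No box containing $s$ is ever discarded. If ICGO terminates, such a box must pass the inclusion test [12, (20)] in some iteration $N$. At that moment at most $2N+1$ listed or discarded boxes cover $X$. By the inclusion and discarding tests, on each of these boxes one of the inequalities

$$g\ge t_1,\qquad f_2\ge t_2,\qquad x_i\ge t_{i+2}\ \ (i\le n-2),\qquad x_{n-1}\ge s_{n-1}-\varepsilon\tag{8}$$

holds throughout.

For $y\in[0,1]^{n-1}$ put $x(y)=(y,\ f_1(s)+\frac1{2n}\sum_iy_i)\in X$. Then

$$g(x(y))=f_1(x(y))=f_1(s),\qquad f_2(x(y))\le f_2(s)+\sum_{i<n}\eta^i(s_i-y_i).\tag{9}$$

We first show $s_i\ge1/2$ for all $i<n$. Otherwise take the least $i$ with $s_i<1/2$. Change $(s_1,\dots,s_{n-1})$ into $y$ by setting $y_i=1$ and, if $i>1$, $y_{i-1}=s_{i-1}-2\varepsilon$. By (9), $x(y)$ satisfies (1) with $j=i+1$, contradicting Lemma 2.2.

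The box $A=\prod_{i<n}[s_i-\eta^{n-i},\,s_i-\eta^{n-i}/2]$ thus lies in $[0,1]^{n-1}$. Its volume is $2^{1-n}\eta^{n(n-1)/2}$. For $y\in A$, the point $x(y)$ violates the last two types of inequalities in (8). A box on which $g\ge t_1$ contains at most one such point, since $g(x(y))\le t_1$ and $g$ has a unique minimal point on every box.

Now consider a box on which $f_2\ge t_2$. By (9), $f_2(x(y))\le t_2+n\eta^n$ for $y\in A$. The coefficients of $x_1,\dots,x_{n-1}$ in $f_2$ are at least $1/(4n)$. If $x(y)$ lies in the box, each $y_i$ is therefore within $4n^2\eta^n$ of the lower bound of the box in that coordinate. Such a box accounts for a volume of at most $(4n^2\eta^n)^{n-1}$ in $A$. Hence $2N+1\ge c\,\eta^{-n(n-1)/2}$. □

## 6 Final remarks

A suitable choice of thresholds removes the regularity condition of [12] along a whole lexicographic chain. For more than $n$ objectives, however, every method based on point evaluations pays an exponent of order $n^2/p$, and it does so already for finding a single point. In the cases of Corollary 2.5 a) and b), enclosing the whole set $S(t)$ does not raise the exponent further.

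These are worst-case statements, and the hard instances depend on $\varepsilon$. Algorithm 1 solves semialgebraic subproblems for the interpolants exactly, and we make no claim about its practical running time.

The exact exponent remains undetermined in general when $2\le p<\min\{k,n\}$ and $p(D-1)\ge n$. In the smallest such case, $n=3$, $k=4$, $p=2$, our results place it between $5/2$ and $3$.

## A Additional lemmata

A semialgebraic set has *bounded complexity* if the numbers of variables and polynomials in its description, and their degrees, are bounded in terms of $n,k,p$. We use two published facts.

- Such a set has at most $C$ connected components, and its projections again have bounded complexity [3].
- For each $m$ there is $M$ such that every semialgebraic family of subsets of $\mathbb R^m$ splits into finitely many semialgebraic families of $M$-quasi-convex sets [9]. Here a set is *$M$-quasi-convex* if any two of its points $z,z'$ are joined within it by a piecewise smooth arc of length at most $M|z-z'|$. In particular, a set of bounded complexity is a union of at most $C$ such sets.

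The first lemma is a form of Vitushkin's covering argument, cf. [17]. A *grid plane* is the affine hull of a face, of any dimension, of a cube of the grid.

**Lemma A.1.** *Let $Z\subseteq\mathbb R^m$ be compact and of bounded complexity.*

*a) In any axis-parallel cubical grid, the number of cubes meeting $Z$ is at most $C$ times the number of grid planes meeting $Z$.*

*b) $Z$ can be covered by $C\sum_{I\subseteq\{1,\dots,m\}}\operatorname{vol}(Z_I)h^{-|I|}$ cubes of side $h$. Here $Z_I$ is the projection to the coordinates in $I$, and the term for $I=\emptyset$ equals one.*

*Proof.* For a cube meeting $Z$, choose a face of least dimension that meets $Z$, and let $\Pi$ be its affine hull. Since $Z$ misses the relative boundary of this face, its relative interior contains a component of $Z\cap\Pi$. There are at most $C$ such components, distinct faces have disjoint relative interiors, and each face belongs to at most $2^m$ cubes. This proves a).

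For b), translate a grid of mesh $h$ uniformly at random. The expected number of grid planes that fix exactly the coordinates in $I$ and meet $Z$ is $\operatorname{vol}(Z_I)h^{-|I|}$. Now apply a). □

**Lemma A.2.** *Let $W=\varepsilon^{-w}$ with $0\le w\le n$, and let $U\subseteq\mathbb Z^j$ with $0\le j\le k$ and $|U|\le W$. There are at most $CW\varepsilon^{-e(w)}$ pairs $(Q,u)$ in which $Q$ is a dyadic cube of side $h=h(\varepsilon/W)$ carrying $u\in U$.*

*Proof. Part 1: Reduction to planes.* Apply Lemma A.1 a) to $Z(R,u)$ for every cell $R$ and every $u\in U$. It suffices to count the triples $(\Pi,R,u)$ in which a grid plane $\Pi$ meets $Z(R,u)$. At most $Ch^{-(n-\nu)}$ grid planes of dimension $\nu$ meet $X$.

Fix such a plane, identify $\Pi\cap X$ with $[0,1]^\nu$, and let $\Phi$ be the restriction of $(f_1,\dots,f_j)$ to it. The cells induce $r^{-\nu}$ cubes $R'$ of side $r$, each arising from at most $2^n$ cells. Let $I_\nu$ count the pairs $(R',u)$ that have a *witness*, that is, a point $x\in R'$ with $\|\Phi(x)-\varepsilon u\|_\infty\le3\varepsilon$. The plane contributes at most $2^nI_\nu$ triples. We have

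$$I_\nu\le CW\varepsilon^{-\nu/p},\qquad I_\nu\le C\varepsilon^{-\nu}.\tag{10}$$

The first bound counts all pairs. The second holds because $\Phi$ is Lipschitz and $r\ge c\varepsilon$, so that each $R'$ occurs with at most $C(r/\varepsilon)^\nu$ vectors $u$.

*Part 2: An intermediate bound.* For $\nu\ge1$ and $\varepsilon^{1/p}\le\tau\le1$ we show

$$I_\nu\le C\big(W\tau^{-\nu}+\varepsilon^{-\nu}\tau^{p-1}\big).\tag{11}$$

For $p=1$ this follows from (10), so let $p\ge2$. Put $\gamma=\tau^{p-1}$, so that $\gamma r\ge c\varepsilon$. For a matrix $A$ write $\mu(A)=\min_{|\xi|=1}|A\xi|$.

On a cube of side at most $\max\{r,\tau\}$, a Taylor polynomial $P$ of $\Phi$ of degree $p-1$ satisfies $\|D\Phi-DP\|\le C_3\gamma$. Let $M$ be the quasi-convexity constant for $\mathbb R^{\nu+j}$, and put $\Lambda=C_3+M(C_3+2)$. Fix one witness $x$ for each pair.

*Case 1: $\mu(D\Phi(x))\le\Lambda\gamma$.* Let $P$ be the Taylor polynomial on $R'$, and put

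$$Z=P\big(\{y\in R'\mid\mu(DP(y))\le(\Lambda+C_3)\gamma\}\big).$$

Then $\varepsilon u$ is within $C\varepsilon$ of $Z$. For $|I|<\nu$ we have $\operatorname{vol}(Z_I)\le Cr^{|I|}$, and for $|I|>\nu$ this volume vanishes. For $|I|=\nu$ the relevant Jacobian determinant is at most $C\gamma$ in modulus, so the area formula gives $\operatorname{vol}(Z_I)\le C\gamma r^\nu$.

By Lemma A.1 b) and $\gamma r\ge c\varepsilon$, at most $C\gamma(r/\varepsilon)^\nu$ vectors $u$ occur with $R'$. This case contributes at most $C\gamma\varepsilon^{-\nu}$ pairs.

*Case 2: $\mu(D\Phi(x))>\Lambda\gamma$.* Divide $[0,1]^\nu$ into at most $C\tau^{-\nu}$ cubes $B$ of side at most $\tau$. With the Taylor polynomial $P$ on $B$, put

$$\Gamma=\{(\gamma y,P(y))\mid y\in B,\ \mu(DP(y))\ge M(C_3+2)\gamma\}.$$

Every witness of this case in $B$ defines a point of $\Gamma$. Split $\Gamma$ into at most $C$ sets that are $M$-quasi-convex, and let $x,x'$ define points in the same set. By the bound on $\mu(DP)$, every arc in $\Gamma$ between these points has length at least $M(C_3+2)\gamma|x-x'|$. Quasi-convexity therefore gives

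$$(C_3+2)\gamma|x-x'|\le\gamma|x-x'|+|P(x)-P(x')|\le(C_3+1)\gamma|x-x'|+|\Phi(x)-\Phi(x')|.$$

If $x$ and $x'$ are witnesses for the same $u$, it follows that $|x-x'|\le C\varepsilon/\gamma\le Cr$. Thus each $u$ occurs in at most $C$ pairs per quasi-convex set. This case contributes at most $CW\tau^{-\nu}$ pairs, which proves (11).

*Part 3: The exponents.* For $\nu\ge1$ and $\nu-1\le w\le\nu$, take $\tau=\varepsilon^{(\nu-w)/p}$ in (11). Then $\varepsilon^{-\nu}\tau^{p-1}=W/\tau\le W\tau^{-\nu}$. Otherwise use (10). The planes of dimension $\nu$ therefore contribute at most $CW\varepsilon^{-E_\nu(w)}$ triples, where

$$E_\nu(w)=\frac{(n-\nu)(1+w)}p+\begin{cases}\nu/p,&w\le\nu-1,\\ \nu(\nu-w)/p,&\nu-1\le w\le\nu,\\ \nu-w,&w\ge\nu.\end{cases}$$

This function is continuous and affine between consecutive integers, so it suffices to show $E_\nu(d)\le e_d$ for $d=0,\dots,n$. For $\nu\ge d+1$ we have

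$$E_\nu(d)=\frac{n(d+1)-\nu d}p\le\frac{(d+1)(n-d)}p.$$

For $0\le\nu\le d$, the value $E_\nu(d)$ is affine in $\nu$, and its end values at $\nu=0$ and $\nu=d$ are the two terms in the definition of $e_d$. □
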